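\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}

\title{A Short Proof That Decentralized Fictitious Play Settles Near One Equilibrium in Near-Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ayd{\i}n, Arefizadeh and Eksin that decentralized fictitious play (DFP) in a near-potential game with finitely many equilibria settles around a single Nash equilibrium (NE). The proof is one induction: the potential, minus a penalty for the distance to a suitable equilibrium, eventually stays above a fixed level. It gives an explicit radius, needs no convergence rate for the agents' estimates, and asks for less closeness to a potential game than the original proof does. The original proof uses one inequality that is absent from its stated assumptions. We show by an example that the theorem is false if this inequality is left out.
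\end{abstract}

\section{Introduction}

In a potential game, one function records the gain of every agent from every unilateral deviation \cite{MSpot}. Fictitious play (FP), in which agents best respond to one another's past frequencies of play, climbs this function and approaches the set of equilibria \cite{MSfp}. In a near-potential game the record is accurate only up to an error $\delta$, so the potential can fall where incentives are weak. The question is whether these losses let play move between equilibria forever.

Candogan, Ozdaglar and Parrilo \cite[Theorem~5.2]{COP} showed that they do not, if the equilibria are finite in number and $\delta$ is small enough. Ayd{\i}n, Arefizadeh and Eksin conjectured the same for DFP, where agents learn the frequencies through a time-varying network \cite{AAE21}. This is the main theorem of their paper \cite{AAE22}. Its proof, adapted from \cite{COP}, is the only one we know. It cuts each excursion between equilibria at four crossing times, bounds the potential gained along the way, and compares the neighborhoods at the two ends. It also imports a rate for the estimation error, a bound on potential increments, and several steps of \cite{COP}.

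We replace the study of excursions by a single inequality that is preserved from each step to the next (Theorem~\ref{thm}). Two short lemmas precede it, and both are proved here. The idea of weighing the potential gained in travel against its variation near an equilibrium is due to \cite{COP}. Trapping iterates in a level set is a standard device \cite{Bert}, and penalizing by a multiple of a distance is familiar from Ekeland's principle \cite{Eke}. Our contribution is a choice of center and penalty that reduces the argument to a one-step check.

One hypothesis needs care. The closeness assumption printed in \cite{AAE22} is \eqref{C1} below, but the proof there also uses the inequality \eqref{C2}. Our closeness assumption follows from these two (Corollary~\ref{cor}). Section~\ref{sec:ex} shows that the theorem is false under \eqref{C1} alone, so no proof can do without an additional condition.

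\section{Near-Potential Games}

A game $\Gamma$ has agents $\cN=\{1,\dots,N\}$, a common set $\cA$ of $K$ actions, and utilities $u_i:\cA^N\to\mathbb R$. The index $-i$ refers to the agents other than $i$.

\begin{definition}[Near-Potential Games \cite{COP}]
The game $\Gamma$ is $\delta$-near-potential, with potential $u:\cA^N\to\mathbb R$, if for all $i\in\cN$, $a_i'\in\cA$ and $a\in\cA^N$,
\begin{equation}\label{near}
\big|[u_i(a_i',a_{-i})-u_i(a)]-[u(a_i',a_{-i})-u(a)]\big|\le\delta .
\end{equation}
\end{definition}

Equivalently, the maximum pairwise difference between $\Gamma$ and a game with exact potential $u$ is at most $\delta$. We fix such $\Gamma$, $u$ and $\delta$.

Actions are identified with the vertices of the simplex $\Delta\cA\subset\mathbb R^K$. The functions $u$ and $u_i$ extend multilinearly to the set $\Delta\cA^N=(\Delta\cA)^N$ of mixed profiles, where \eqref{near} still holds by averaging. Norms are Euclidean, and $L>0$ is a Lipschitz constant of $u$ on $\Delta\cA^N$.

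\section{Decentralized Fictitious Play}

Agent $i$ keeps its own empirical frequency $f_{i,t}$ and an estimate $\upsilon^i_{j,t}\in\Delta\cA$ of each $f_{j,t}$, with $\upsilon^i_{i,t}=f_{i,t}$. At time $t\ge1$ it acts and records its action:
\begin{align}
a_{i,t}&\in\arg\max_{a_i\in\cA}u_i(a_i,\upsilon^i_{-i,t-1}),\label{br}\\
f_{i,t}&=f_{i,t-1}+(a_{i,t}-f_{i,t-1})/t.\label{freq}
\end{align}
It then hears from its neighbors $\cN_{i,t}=\{l:(i,l)\in\cE_t\}$ in the current network $(\cN,\cE_t)$. For $j\ne i$ it averages the values held at that moment:
\begin{equation}\label{est}
\upsilon^i_{j,t}=w^i_{jj,t}f_{j,t}+\sum_{l\ne j}w^i_{jl,t}\,\upsilon^l_{j,t-1}.
\end{equation}
The proofs in Section~\ref{sec:conv} are unchanged if $j$ sends $f_{j,t-1}$ instead.

\begin{algorithm}[H]
\caption{DFP for Agent $i$}\label{alg}
\begin{algorithmic}[1]
\STATE Start from any $f_{i,0}$ and $\upsilon^i_{j,0}$, $j\neq i$, in $\Delta\cA$.
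\FOR{$t=1,2,\dots$}
\STATE Play by \eqref{br}, breaking ties arbitrarily.
\STATE Apply \eqref{freq}, communicate, and apply \eqref{est}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $f_t=(f_{i,t})_{i\in\cN}$. By \eqref{freq},
\begin{equation}\label{step}
\|f_{i,t}-f_{i,t-1}\|\le 2/t,\qquad \|f_t-f_{t-1}\|\le 2N/t .
\end{equation}

\section{Convergence of DFP in Near-Potential Games}\label{sec:conv}

\subsection{Preliminaries}

\begin{definition}[Approximate Nash Equilibrium]
The regret of agent $i$ at $\sigma\in\Delta\cA^N$ is
\[
\psi_i(\sigma)=\max_{a_i\in\cA}u_i(a_i,\sigma_{-i})-u_i(\sigma)\ge0 .
\]
With $\psi=\max_i\psi_i$, the set of $\epsilon$-Nash equilibria is $\Sigma_\epsilon=\{\sigma:\psi(\sigma)\le\epsilon\}$.
\end{definition}

The function $\psi$ is Lipschitz, with constant $L_\psi$ say, and $\Sigma_0$ is the set of Nash equilibria. As in \cite{COP,AAE22}, let
\[
q(\epsilon)=\max_{\sigma\in\Sigma_\epsilon}\ \min_{\sigma'\in\Sigma_0}\|\sigma-\sigma'\| .
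\]
Thus $q$ is nondecreasing, and each point of $\Sigma_\epsilon$ lies within $q(\epsilon)$ of some equilibrium.

\subsection{Convergence Analysis}

The assumptions on communication are those of \cite{AAE22}.

\begin{assumption}\label{A1}
The edges that occur in infinitely many $\cE_t$ form a connected graph $(\cN,\cE_\infty)$, meaning that there is a path from any agent to any other. For some $T_B$, each of these edges occurs in every window of $T_B$ consecutive steps.
\end{assumption}

\begin{assumption}\label{A2}
There is $\eta\in(0,1)$ such that, for all $t$ and $i\ne j$, the weights $w^i_{jl,t}$ sum to one over $l$, are at least $\eta$ for $l\in\cN_{i,t}\cup\{i\}$, and vanish for all other $l$.
\end{assumption}

The first lemma is known with a rate \cite{AE}. We need only the limit, which follows from a maximum principle.

\begin{lemma}\label{L1}
Under Assumptions \ref{A1}--\ref{A2}, $\|\upsilon^i_{j,t}-f_{j,t}\|\to0$ for all $i,j\in\cN$.
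\end{lemma}

\begin{proof}
Fix $j$. Put $e^i_t=\|\upsilon^i_{j,t}-f_{j,t}\|$, $E_i=\limsup_t e^i_t$ and $E=\max_iE_i$. For $i\ne j$, \eqref{est} and \eqref{step} give
\[
E-e^i_t\ge\sum_l w^i_{jl,t}(E-e^l_{t-1})-2/t .
\]
Every $E-e^l_{t-1}$ is at least $-o(1)$, so
\[
E-e^i_t\ge\eta\,(E-e^l_{t-1})-o(1)\quad\text{for } l\in\cN_{i,t}\cup\{i\}.
\]
Let $(i,l)\in\cE_\infty$. Apply this bound at the latest occurrence of that edge up to time $t$, and then with $i$ in place of $l$ at the fewer than $T_B$ remaining steps. Taking lower limits gives $E-E_i\ge\eta^{T_B}(E-E_l)$. Hence $E_i=E$ forces $E_l=E$. Following a path from a maximizing agent to $j$ yields $E=E_j=0$.
\end{proof}

The second lemma is the usual bound on potential increments \cite{MSfp,COP,AAE21}. We evaluate the regret at the \emph{end} of the step, which removes the need to track boundary crossings later.

\begin{lemma}\label{L2}
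Under Assumptions \ref{A1}--\ref{A2},
\[
t\,[u(f_t)-u(f_{t-1})]\ge\psi(f_t)-N\delta-o(1).
\]
\end{lemma}

\begin{proof}
By \eqref{freq} and multilinearity, the left side equals
\[
\sum_{i}\big[u(a_{i,t},f_{-i,t-1})-u(f_{t-1})\big]+O(1/t).
\]
By Lemma~\ref{L1}, $a_{i,t}$ is a best response to a point within $o(1)$ of $f_{-i,t-1}$. So by \eqref{near} the $i$th term is at least $\psi_i(f_{t-1})-\delta-o(1)$. Finally, $\sum_i\psi_i(f_{t-1})\ge\psi(f_{t-1})=\psi(f_t)+o(1)$.
\end{proof}

The remaining assumptions concern the game.

\begin{assumption}\label{A3}
The set $\Sigma_0$ is finite. The least distance between two of its points is denoted by $d^*$, with $d^*=\infty$ if there is only one.
\end{assumption}

\begin{assumption}\label{A4}
There are $\alpha>\beta>N\delta$ such that
\[
\rho:=q(\alpha)+\frac{4NL\,q(\beta)}{\alpha-\beta}<d^*-q(\alpha).
\]
\end{assumption}

\begin{theorem}\label{thm}
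Under Assumptions \ref{A1}--\ref{A4}, every run of Algorithm~\ref{alg} has a Nash equilibrium $\sigma^*$ such that
\[
\limsup_{t\to\infty}\|f_t-\sigma^*\|\le\rho .
\]
Moreover, $f_t\in\Sigma_\beta$ infinitely often.
\end{theorem}

\begin{proof}
Write $r=q(\beta)$ and $c=(\alpha-\beta)/(2N)$. By Lemma~\ref{L2} and \eqref{step}, for all large $t$,
\begin{align}
f_t\notin\Sigma_\beta&\ \Rightarrow\ u(f_t)-u(f_{t-1})\ge(\beta-N\delta)/(2t),\label{slow}\\
f_t\notin\Sigma_\alpha&\ \Rightarrow\ u(f_t)-u(f_{t-1})\ge c\,\|f_t-f_{t-1}\|.\label{fast}
\end{align}

\emph{The center.} Since $u$ is bounded and $\sum 1/t=\infty$, \eqref{slow} shows that $f_t\in\Sigma_\beta$ infinitely often. Hence some equilibrium is within $r$ of $f_t$ infinitely often. Among such equilibria let $\sigma^*$ have the largest potential, and add a constant to $u$ so that $u(\sigma^*)=0$. Then $u\le Lr$ at every late visit to $\Sigma_\beta$. From any late time, the potential increases until the step that makes the next visit, and that step changes it by $o(1)$. Therefore
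\begin{equation}\label{ceil}
u(f_t)\le Lr+o(1).
\end{equation}

\emph{The invariant.} Define
\[
V(\sigma)=u(\sigma)-c\max\{0,\ \|\sigma-\sigma^*\|-q(\alpha)\}.
\]
Since $\rho=q(\alpha)+2Lr/c$, the bound \eqref{ceil} gives
\begin{equation}\label{trap}
V(f_t)\ge-Lr\ \Rightarrow\ \|f_t-\sigma^*\|\le\rho+o(1).
\end{equation}
It remains to prove that $V(f_t)\ge-Lr$ for all large $t$. This holds whenever $\|f_t-\sigma^*\|\le r$, hence at arbitrarily large times.

Suppose it holds at a large time $t-1$. By \eqref{trap}, \eqref{step} and Assumption~\ref{A4}, $\|f_t-\sigma^*\|<d^*-q(\alpha)$. So no equilibrium other than $\sigma^*$ is within $q(\alpha)$ of $f_t$. There are three cases.
\begin{itemize}
\item If $f_t\in\Sigma_\beta$, then $\|f_t-\sigma^*\|\le r$, so $V(f_t)\ge-Lr$.
\item If $f_t\in\Sigma_\alpha\setminus\Sigma_\beta$, then $\|f_t-\sigma^*\|\le q(\alpha)$. By \eqref{slow}, $V(f_t)=u(f_t)\ge u(f_{t-1})\ge V(f_{t-1})$.
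\item If $f_t\notin\Sigma_\alpha$, then $V(f_t)\ge V(f_{t-1})$ by \eqref{fast}, because the penalty is $c$-Lipschitz.
\end{itemize}
In each case $V(f_t)\ge-Lr$, which completes the induction.
\end{proof}

We now recover the theorem of \cite{AAE22}. Assumption~4 of that paper provides $\bar\alpha$ with
\begin{equation}\label{C1}
N\delta<\bar\alpha/2,\qquad q(\bar\alpha)<d^*/4 .
\end{equation}
Near its end, the proof there also quotes from \cite{COP} that, for some $\bar\epsilon>0$,
\begin{equation}\label{C2}
q(N\delta+\bar\epsilon)<\frac{(\bar\alpha-N\delta)\,d^*}{24NL}.
\end{equation}

\begin{corollary}[Theorem 1 of \cite{AAE22}]\label{cor}
Under Assumptions \ref{A1}--\ref{A3}, \eqref{C1} and \eqref{C2}, the frequencies $f_t$ converge to a closed ball of radius $\rho<d^*/2$ around a single equilibrium $\sigma^*$. This ball consists of $L_\psi\rho$-Nash equilibria. For all large $t$ and all $\epsilon\le\bar\alpha$, $f_t\in\Sigma_\epsilon$ implies $\|f_t-\sigma^*\|\le q(\epsilon)$.
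\end{corollary}

\begin{proof}
Take $\alpha=\bar\alpha$ and $\beta=N\delta+\min\{\bar\epsilon,(\bar\alpha-N\delta)/3\}$. Then $\alpha-\beta\ge\frac23(\bar\alpha-N\delta)$, so both terms of $\rho$ are less than $d^*/4$, and Theorem~\ref{thm} applies. The second claim follows from $\psi(\sigma^*)=0$. The third holds because $f_t$ is eventually farther than $d^*/2$ from every other equilibrium.
\end{proof}

The last claim is the form of the conclusion reached in \cite{AAE22}: late visits to the approximate equilibrium set all occur around one equilibrium. The radius $\rho$ also controls the times between visits.

The radius obtained for FP in \cite{COP} carries over as well. In the setting of Corollary~\ref{cor}, for every $\epsilon>0$,
\[
\limsup_{t\to\infty}\|f_t-\sigma^*\|\le q(N\delta+\epsilon)+4NL\,q(N\delta)/\epsilon .
\]
Indeed, we may assume that the right side is below $d^*/2$. Apply Theorem~\ref{thm} with $\alpha=N\delta+\epsilon$ and $\beta\downarrow N\delta$, noting that $q(\beta)\to q(N\delta)$ by compactness. The center is again $\sigma^*$, since both radii are below $d^*/2$. When $\delta=0$, letting $\epsilon\to0$ gives $f_t\to\sigma^*$.

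\section{Numerical Example}\label{sec:ex}

This section is not used in the proof above. It shows, by exact calculation, that \eqref{C2} cannot be omitted. In the example, play descends a long staircase of potential values in steps smaller than $\delta$ and returns to the top in two jumps. The cycle is of Shapley's type \cite{Shap}, and we follow it with the improvement principle of Monderer and Sela \cite{MSela}. Long payoff staircases are used in \cite{PPSC} to slow FP down.

\begin{proposition}
For $N=53$ and arbitrarily small $\delta>0$, there are a $\delta$-near-potential game with exactly two equilibria and a run of Algorithm~\ref{alg} with the following properties. Assumptions \ref{A1}--\ref{A3} and \eqref{C1} hold. For each of the two equilibria, infinitely many $f_t$ lie in $\Sigma_{N\delta}$ and within $d^*/4$ of that equilibrium.
\end{proposition}

\begin{proof}
\emph{The game.} Let $K$ be large and $\delta=2/K$. Constants in $O(\cdot)$ do not depend on $K$. Agent 1 chooses an odd label in $\mathbb Z_{2K}$, and agent 2 an even label. Agent 3 and fifty \emph{observers} $4,\dots,53$ choose $0$ or $1$.

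Let $h_{-1}=h_0=2$, and let $h_1,\dots,h_{2K-2}$ decrease from $3$ to $1$ in equal steps, of size $2/(2K-3)<\delta$. Put $H(a_1,a_2)=h_k$ if $\{a_1,a_2\}=\{k,k+1\}$, and $H=0$ for nonadjacent labels. Define
\[
u(a)=H(a_1,a_2)+\tfrac1{100}\big(\mathbf 1[a_2=0]-\tfrac34\big)\sum_{j\ge4}a_j .
\]
Set $u_i=u+\delta\chi_i$, with indicators $\chi_i$ as follows.
\begin{itemize}
\item For $i=1,2$, $\chi_i=\mathbf 1[a_i=a_{3-i}+1]$, except that $\chi_1=0$ when $a_1=1$ and $a_3=0$.
\item $\chi_3=\mathbf 1[a_1=1,\ a_3=1]$, and $\chi_j=0$ for observers.
\end{itemize}
Then \eqref{near} holds. To give everyone $K$ actions, add for agents $3,\dots,53$ dummy actions that count as $0$ above and subtract $1$ from $u$. They are strictly dominated.

In a mixed profile, let $x_k$ be the probability of label $k$, let $z=\Pr(a_3=1)$, and let $b=\frac1{100}\sum_{j\ge4}\Pr(a_j=1)\le\frac12$. Up to a term that its owner cannot affect, label $k$ pays
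\[
P_k=(h_{k-1}+\delta_k)x_{k-1}+h_kx_{k+1}+b\,\mathbf 1[k=0],
\]
where $\delta_1=\delta z$ and $\delta_k=\delta$ otherwise. By playing $1$ rather than $0$, agent 3 gains $\delta x_1$ and an observer gains $(x_0-\frac34)/100$.

\emph{A gap.} We claim that in $\Sigma_\epsilon$, for small $\epsilon\ge0$,
\begin{equation}\label{gap}
x_0\ge0.7\ \Rightarrow\ x_0=1-O(\epsilon)\text{ and }\delta z=O(\epsilon).
\end{equation}
Here $P_{\pm1}\ge1.4$ and the other odd labels pay at most $1$, so $x_{-1}+x_1=1-O(\epsilon)$. Then $P_0\ge2-O(\epsilon)$ and the even labels other than $0,2$ pay at most $1+O(\epsilon)$, so $x_0+x_2=1-O(\epsilon)$. Next, $3x_1-2.6\le P_2-P_0\le\epsilon/0.7$, which forces $x_{-1}\ge0.1$. Hence
\[
10\epsilon\ge P_1-P_{-1}=\delta zx_0+3x_2-O(\epsilon),
\]
and \eqref{gap} follows.

\emph{The equilibria.} By the case $\epsilon=0$, an equilibrium with $x_0\ge0.7$ has $x_0=1$ and $z=0$. Optimality for agent 3 gives $x_1=0$, so $x_{-1}=1$, and all observers play $1$. This profile is an equilibrium, which we call $\sigma^{(1)}$.

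In any other equilibrium $x_0<0.7$, so the observers play $0$ and $b=0$. Suppose $x_k>0=x_{k-1}$. Then $P_k=h_kx_{k+1}$ is a best payoff, hence positive. But
\[
P_{k+2}\ge(h_{k+1}+\delta_{k+2})x_{k+1}>P_k
\]
unless $k=-1$ and $z=0$. In that case $x_1=0$ and every arc of the support of $x$ starts at $-1$. The support is then $\{-1,0\}$, contradicting $x_0<0.7$. So all $x_k$ are positive, and $z=1$.

The same argument shows that the two-agent game with $z=1$ and $b=0$ has only fully mixed equilibria. It cannot have two, since the line through them would keep both agents indifferent and would meet the boundary in a further equilibrium. Also, $\Gamma$ does have an equilibrium with $z=1$, by Nash's existence theorem, because $1$ is weakly dominant for agent 3. Thus $\Gamma$ has exactly one more equilibrium $\sigma^{(2)}$. The observers alone give $d^*\ge\sqrt{2\cdot50}=10$.

Let $\bar\alpha=3N\delta$. By \eqref{gap}, a profile in $\Sigma_{\bar\alpha}$ has $x_0=1-O(\delta)$ or $x_0<0.7$. Its observers are then within $O(\delta)$ of those of $\sigma^{(1)}$ or $\sigma^{(2)}$, respectively. The other three agents contribute a distance of at most $\sqrt6$. So the profile is within $\sqrt6+O(\delta)<2.5\le d^*/4$ of that equilibrium, and \eqref{C1} holds.

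\emph{The run.} Start from the pure profile $(1,2,1,0,\dots,0)$ with exact estimates, and let agent 3 always choose $1$. Use the complete network, with $w^i_{jl,t}=\eta\le1/(4N)$ for $l\ne j$ and the remaining weight on $j$. The largest estimation error obeys $e_t\le N\eta(e_{t-1}+2/t)$, so $e_t\le4N\eta/t$ by induction. Since $z=1$, all payoff differences between actions against $f_t$ are integer multiples of $1/(Qt)$ for a fixed integer $Q$. For small $\eta$, every action at time $t+1$ is therefore an exact best response to $f_t$.

Agents 1 and 2 thus maximize the scores $S_k=tP_k(f_t)$, which are the sums of $P_k$ over the profiles played so far. They play $\{2,3\}$ at time $1$. While they play $\{k,k+1\}$, the score $S_{k+1}$ grows strictly faster than any other of its parity, so its owner stays. In the other parity, $S_{k+2}$ grows faster than $S_k$ and all the rest grow more slowly. The score $S_{k+2}$ gains on $S_k$ at a rate in $[\frac12,2]$ if $k\in\{-2,0\}$, and at a fixed rate in $(0,\delta]$ otherwise. So play moves on to $\{k+1,k+2\}$ after a finite block of steps, and it circles $\mathbb Z_{2K}$ forever.

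Let successive blocks on $\{k-1,k\}$ and $\{k,k+1\}$ have lengths $\ell'$ and $\ell$. During the first, $S_k-S_{k+2}$ starts nonnegative and grows by at least $\frac12$ per step. The second must erase this lead. Hence $\ell'\le4\ell$ if $k\in\{-2,0\}$, and $\ell'\le2\delta\ell$ otherwise. In particular, two successive ratios $\ell'/\ell$ have product at most $8\delta$. For $k=\pm1$, the number $\tau$ of steps before the block therefore satisfies
\[
\tau\le\frac{5\ell'}{1-8\delta}\le6\ell'\le12\delta\ell .
\]

Consider the next-to-last time $t=\tau+\ell-1\ge\ell$ of such a block. The labels $k$ and $k+1$ are best responses to $f_t$, and each has frequency at least $1-12\delta$. All payoffs $P_m$ lie in $[0,4]$, so agents 1 and 2 have regret at most $48\delta$. Agent 3 has none. After time $4\tau$ in the block, $x_0>\frac34$ if $k=-1$, and $x_0<\frac14$ if $k=1$. Each observer has thus played its current best response at all but $4\tau+1\le60\delta\ell$ steps, and its regret is at most $\delta$. Hence $f_t\in\Sigma_{N\delta}\subseteq\Sigma_{\bar\alpha}$. As shown above, $f_t$ is then within $d^*/4$ of $\sigma^{(1)}$ if $k=-1$, and of $\sigma^{(2)}$ if $k=1$.
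\end{proof}

\section{Conclusion}

DFP settles near the equilibrium of highest potential among those it keeps approaching, because a distance-penalized potential centered there eventually stays above a fixed level. The network enters only through the fact that estimation errors vanish. The proof therefore covers FP and any other communication scheme with this property. Separation of the approximate equilibria into disjoint neighborhoods does not suffice by itself, since play may lose as much potential inside one neighborhood as it gains in traveling between them.

\end{document}
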